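# Proper Learning versus Proper Sample Compression: A Sharp Threshold on Countable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Meng and Shaeiri (2025) asked whether proper sample compression schemes of sublinear size exist. Small schemes would improve their representation preserving agnostic to realizable reduction. We show that, for multiclass classification with unboundedly many labels on a countable domain, the answer changes abruptly at the sample complexity $\epsilon^{-1}\ln(1/\epsilon)$.

If a properly learnable class needs at most $c\,\epsilon^{-1}\ln(1/\epsilon)$ examples for some $c<1$, at a fixed confidence and for all small $\epsilon$, then samples of size $n$ can be properly compressed to size $O(\log n)$. The constant $1$ is exact. For every nondecreasing function $2\le k(n)\le n$, we construct a countable class that is properly learnable from $(1+o(1))\epsilon^{-1}\ln(1/\epsilon)$ examples and has optimal proper compression size exactly $k(n)$.

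Even the optimal learning rate can require linear size if the hypothesis class is larger than the concept class. For proper learning under discrete distributions, the optimal rate guarantees logarithmic compression on a domain if and only if its cardinality is below $\aleph_\omega$. For the domain $\mathbb R$, this implication is therefore independent of ZFC.

## 1. Introduction

In classification, learning and compression are closely tied. David et al. (2016) showed that boosting turns any multiclass learner into a compression scheme of roughly logarithmic size. Two consequences follow. Realizable learnability implies agnostic learnability from $\widetilde O(1/\epsilon^2)$ examples. Also, compression sizes obey a dichotomy: they are either nearly logarithmic or linear. However, boosting outputs a majority vote, which may lie outside the hypothesis class.

Building on Hopkins et al. (2022), Hanneke et al. (2025) gave a reduction that stays inside the hypothesis class. It turns a realizable sample complexity of $\widetilde O(1/\epsilon)$ into an agnostic one of $\widetilde O(1/\epsilon^3)$. In their Remark 6.2, they observe that a proper compression scheme of size $O(n^{1/3}/\log n)$ would match this bound, and they leave its existence open. A smaller scheme would improve the bound.

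Some learnable classes have no proper learner (Daniely & Shalev-Shwartz, 2014), and hence no such scheme. The question that matters for the reduction is therefore the following: how good must a representation preserving learner be to guarantee a representation preserving compression scheme?

We find the exact threshold for proper learning on countable domains, including its leading constant. Below it, compression is logarithmic. At it, a scheme may be unable to discard a single example. We then show that the threshold disappears when the hypothesis class differs from the concept class, and we determine the cardinalities of domains on which it survives.

### 1.1. Overview of the Main Results and Techniques

Write $\mathrm{Comp}(n)$ for the smallest size to which realizable samples of at most $n$ examples can be compressed, when the reconstruction must lie in the hypothesis class $\mathcal H$. An instance is *proper* if $\mathcal H$ equals the concept class $\mathcal C$.

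**Theorem 1.1 (Sharp Threshold).** *Consider properly PAC learnable multiclass classes on countable domains, and fix $\delta\in(0,1)$.*

1. *If, for some $c<1$, the proper sample complexity is at most $c\,\epsilon^{-1}\ln(1/\epsilon)$ for all small $\epsilon$, then $\mathrm{Comp}(n)=O(\log n)$.*
2. *For every nondecreasing integer function with $2\le k(n)\le n$, some class has proper sample complexity at most $(1+o(1))\epsilon^{-1}\ln(1/\epsilon)$ and $\mathrm{Comp}(n)=k(n)$ for all $n\ge2$.*

In particular, the dichotomy of David et al. has no proper analogue. The next theorem shows that neither properness nor a bound on the domain can be dropped from the first part.

**Theorem 1.2 (Optimal Learners without Compression).** *In each of the following cases, some multiclass instance is learnable from $O(\log(2/\delta)/\epsilon)$ examples under all discrete realizable distributions, and has the stated compression size.*

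| Classes | Domain | Learner | $\mathrm{Comp}(n)$ |
|---|---|---|---|
| $\mathcal C\subsetneq\mathcal H$ | countable | deterministic | $\ge n/2$ |
| $\mathcal C=\mathcal H$ | cardinality $\aleph_\omega$ | deterministic | $\ge\lfloor\sqrt n\rfloor$ |
| $\mathcal C=\mathcal H$ | cardinality $\aleph_\omega$ | randomized | $=n$ |

The first part of Theorem 1.1 holds on every domain of cardinality below $\aleph_\omega$, so this cardinal is exact as well.

The lower bounds exploit one difference between the two tasks. A learner may give up a region of small probability, whereas a compression scheme must fit every example. We design classes in which a hypothesis is easy to name only if it gives up a region that meets the sample. For the upper bound, a coupon collector argument shows that fast proper learning forces a Helly property. This property lets us replace an almost unanimous vote by a single concept.

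### 1.2. Organization

Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 reduces compression to learning below the threshold. Section 5 proves the matching lower bound. Section 6 treats the optimal rate, and Section 7 concludes.

## 2. Related Work

**Sample Compression.** Compression schemes originate with Littlestone and Warmuth (1986). Moran and Yehudayoff (2016) obtained improper schemes of bounded size for VC classes. Proper schemes for VC classes were recently given by Chernikov (2026), and an exponential lower bound on proper compression appears in arXiv:2612.44200. With unboundedly many labels, learnability is characterized by the DS dimension (Brukhim et al., 2022), and improper schemes may need unbounded size (Pabbaraju, 2024; 2026). By David et al. (2016), lower bounds for improper schemes on learnable classes cannot be much more than logarithmic.

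**Proper Learning.** Bousquet et al. (2020) relate binary proper learning to Helly-type parameters and prove a coupon collector lower bound. Kane et al. (2019) combine boosting with such a parameter to obtain proper hypotheses. Section 4 uses both ideas, keeping track of the leading constant and allowing randomized learners.

Asilis et al. (2026) show that proper multiclass learning can require training error, which is itself an obstruction to proper compression. Our examples do not have this obstruction, since all of them have consistent learners. Our contribution is to locate the learning rate at which compression fails.

**Cardinality.** Ben-David et al. (2019) connected learning to the characterization of the cardinals $\aleph_\ell$ due to Kuratowski (1951). Asilis et al. (2025) transferred their undecidability result to proper multiclass learning. There, learnability itself depends on set theory. In Section 6.2, the classes are provably learnable at the optimal rate, and their cardinality obstructs only compression.

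## 3. Preliminaries

### 3.1. Notations

We use the Unified PAC Learning framework of Hanneke et al. (2025). An instance is a tuple $\mathcal Q=(\mathcal X,\mathcal Y,\mathcal A,\mathcal L,\mathcal C,\mathcal H)$ with $\mathcal L:\mathcal A\times\mathcal Y\to\{0,1\}$. We assume $\emptyset\ne\mathcal C\subseteq\mathcal H\subseteq\mathcal A^{\mathcal X}$. The instance is *multiclass* if $\mathcal A=\mathcal Y$ and $\mathcal L(a,y)=\mathbf 1[a\ne y]$.

A predictor $h$ *errs* on $(x,y)$ if $\mathcal L(h(x),y)=1$. Its *risk* is its probability of erring. It is *consistent* with a set of examples if it errs on none of them. A set of examples is *realizable* if some $c\in\mathcal C$ is consistent with it, and a distribution is realizable if some $c\in\mathcal C$ has risk zero.

We work in ZFC. All data distributions are *discrete*, meaning countably supported. This is no restriction on countable spaces, and it only strengthens Theorem 4.1. We impose no computability requirements.

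### 3.2. Definitions

**Definition 3.1 (Sample Complexity).** $\mathcal M^{\mathrm{RE}}(\epsilon,\delta)$ is the least $m$ for which some possibly randomized learner, given $m$ independent examples from any realizable distribution, outputs a member of $\mathcal H$ whose risk is at most $\epsilon$ with probability at least $1-\delta$. The instance is *learnable* if this is finite for all $\epsilon,\delta\in(0,1)$.

**Definition 3.2 (Representation Preserving Compression).** A *message* from a set $S$ of examples is a finite word whose letters are bits or members of $S$. Its *size* is its length. $\mathrm{Comp}(n)$ is the least $s$ for which there is a map $\rho$ from words to $\mathcal H$ with the following property: every realizable $S$ with $|S|\le n$ has a message $w$ of size at most $s$ such that $\rho(w)$ is consistent with $S$.

Clearly $\mathrm{Comp}(n)$ is nondecreasing and at most $n$. A set of $a$ examples has at most $(a+3)^s$ messages of size at most $s$.

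Our lower bounds allow $\rho$ to depend on $n$, while our upper bounds use a single $\rho$. If the order and repetitions of the retained examples must be paid for in bits, the lower bounds remain valid and $O(\log n)$ becomes $O(\log n\log\log n)$.

### 3.3. Two Combinatorial Lemmas

The following lemmas are versions of the two halves of Kuratowski's argument. The first is the monotone compression scheme of Ben-David et al. (2019).

**Lemma 3.3 (Finite Envelopes).** *Let $|A|<\aleph_\ell$ for an integer $\ell\ge0$. There are maps $b$ and $\Phi$ such that, for every finite $T\subseteq A$:*

1. *$b(T)$ is a sequence of at most $\ell$ distinct elements of $T$;*
2. *$\Phi(b(T))$ is a finite subset of $A$ containing $T$;*
3. *$b(T\setminus\{a\})=b(T)$ whenever $a$ does not occur in $b(T)$.*

*Proof.* If $\ell=0$, let $b(T)$ be empty and let $\Phi$ return $A$. Otherwise, well-order $A$ so that the predecessors of each $u$ form a set of cardinality below $\aleph_{\ell-1}$. Induction gives maps $b_u,\Phi_u$ on that set. For nonempty $T$ with maximum $u$, put
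$$b(T)=(u,\,b_u(T\setminus\{u\})),\qquad \Phi(u,w)=\{u\}\cup\Phi_u(w).$$
The empty set gets the empty sequence and the empty envelope. All three properties follow by induction. $\square$

**Lemma 3.4 (Backward Selection).** *Let $A_1,\dots,A_\ell$ be nonempty sets. For each $i$ and each $a_{-i}\in\prod_{j\ne i}A_j$, let $G_i(a_{-i})\subseteq A_i$. Suppose that, for each $i$, every collection of at most $|\prod_{j<i}A_j|$ sets of the form $G_i(\cdot)$ has a common element. Then some $a\in\prod_iA_i$ satisfies $a_i\in G_i(a_{-i})$ for all $i$.*

*Proof.* Choose $a_\ell,\dots,a_1$ in this order. Take $a_i$ in the intersection of the sets $G_i(a'_1,\dots,a'_{i-1},a_{i+1},\dots,a_\ell)$ over all $a'_1,\dots,a'_{i-1}$. $\square$

## 4. Reduction

The following theorem applies to every $\{0,1\}$-valued loss.

**Theorem 4.1 (Fast Proper Learning $\to$ Proper Compression).** *Let $\mathcal Q$ be proper and learnable. Assume that $|\mathcal X\times\mathcal Y|<\aleph_\omega$, or that $\mathcal Q$ is multiclass and $|\mathcal X|<\aleph_\omega$. If, for some $\delta\in(0,1)$,*
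$$\limsup_{\epsilon\to0}\frac{\epsilon\,\mathcal M^{\mathrm{RE}}(\epsilon,\delta)}{\ln(1/\epsilon)}<1,\tag{1}$$
*then $\mathrm{Comp}(n)=O(\log n)$, with a constant depending on $\mathcal Q$.*

Call a finite set of examples *hollow* if it is not realizable but all of its proper subsets are. The proof has two parts. We first bound the size of hollow sets, and then use this bound to compress.

**Lemma 4.2.** *If a proper instance has a hollow set of size $r\ge3$, then*
$$\mathcal M^{\mathrm{RE}}(1/r,\delta)\ge(r-2)\ln\frac{(1-\delta)(r-1)}{6}.$$

**Lemma 4.3.** *Let $\mathcal Q$ be proper and learnable, and suppose that all hollow sets have size at most $r$, where $r\ge2$. Let $\ell\ge1$ be an integer with $|\mathcal X\times\mathcal Y|<\aleph_\ell$, or with $|\mathcal X|<\aleph_\ell$ in the multiclass case. Put $m=\max\{1,\mathcal M^{\mathrm{RE}}(\frac1{8r},\frac1{8r})\}$. Then*
$$\mathrm{Comp}(n)\le \ell+m\lceil2r\ln(2n)\rceil.$$

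*Proof of Lemma 4.2.* Let $U$ be hollow with $|U|=r$. Choose $z\in U$ uniformly, and draw $m$ examples from the uniform distribution on $U\setminus\{z\}$, which is realizable. Every concept errs somewhere on $U$. Thus an output has risk at most $1/r$ only if $z$ is its unique error on $U$.

Let $Z$ count the elements of $U\setminus\{z\}$ missing from the sample. Given the sample and the learner's randomness, $z$ is uniform over the $Z+1$ unseen elements of $U$. The success probability is therefore at most $\mathbb E[1/(Z+1)]$. We have
$$\mu:=\mathbb EZ=(r-1)\Big(1-\frac1{r-1}\Big)^m\ge(r-1)e^{-m/(r-2)}.$$
The events that two given elements are unseen are negatively correlated, so $\operatorname{Var}Z\le\mu$. By Chebyshev's inequality, a successful learner satisfies
$$1-\delta\le\mathbb P[Z\le\mu/2]+2/\mu\le6/\mu .$$
Combining the two displays proves the lemma. $\square$

*Proof of Lemma 4.3.* Fix a proper learner $\mathbf A$ that uses $m$ examples and has accuracy and confidence parameters $1/(8r)$. Its expected risk is at most $1/(4r)$. For a sequence $s$ of $m$ examples, let $p_s(z)$ be the probability that $\mathbf A(s)$ errs on $z$. The function $p_s$ is determined by $s$, even when $\mathbf A$ is randomized.

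*Compression.* Let $S$ be realizable with $1\le|S|\le n$. For every distribution $P$ on $S$, some $s\in S^m$ has $\mathbb E_{z\sim P}\,p_s(z)\le1/(4r)$. By the minimax theorem, there is a distribution over $S^m$ under which $\mathbb E_s\,p_s(z)\le1/(4r)$ for every $z\in S$.

Draw $t=\lceil2r\ln(2n)\rceil$ independent sequences $s_1,\dots,s_t$ from it, and put $\bar p=\frac1t\sum_ip_{s_i}$. Since $e^p\le1+(e-1)p$ on $[0,1]$, each $z\in S$ satisfies
$$\mathbb P[\bar p(z)\ge1/r]\le\exp\Big(-\frac tr+\frac{(e-1)t}{4r}\Big)\le e^{-t/(2r)}\le\frac1{2n}.$$
We can thus fix $s_1,\dots,s_t$ with $\bar p<1/r$ on all of $S$.

Apply Lemma 3.3 to $\mathcal X\times\mathcal Y$. The message is $b(S)$, padded to length $\ell$ with zero bits, followed by $s_1,\dots,s_t$. In the multiclass case, apply that lemma to $\mathcal X$ instead, and send the examples carrying the selected instances.

*Reconstruction.* The message determines $\bar p$ and the envelope. Let $V$ be the set of examples $z$ in the envelope with $\bar p(z)<1/r$. In the multiclass case, let $V$ consist of the examples with $\bar p(z)<1/r$ whose instance lies in the envelope. Each instance then has at most one such label, because $r\ge2$. In both cases $V$ is finite and contains $S$.

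Consider any set of at most $r$ elements of $V$. For uniform $i\in[t]$, a union bound shows that $\mathbf A(s_i)$ errs on one of them with probability less than one. Since $\mathcal H=\mathcal C$, this set is realizable. Hence $V$ has no hollow subset and, being finite, is realizable. The map $\rho$ returns a fixed concept consistent with $V$. $\square$

*Proof of Theorem 4.1.* If hollow sets had unbounded size, Lemma 4.2 would make the left side of (1) at least one. So their size is bounded, and Lemma 4.3 applies. $\square$

Under these assumptions, the route suggested by Hanneke et al. works. Compressing a largest realizable subsample, as in David et al. (2016), gives a proper agnostic learner that uses $\widetilde O(1/\epsilon^2)$ examples at fixed confidence.

## 5. Lower Bound

All our examples use the stars and sets encoding of Daniely et al. (2011). Let $\mathcal F\subseteq\mathcal G$ be families of subsets of $\mathcal X$, and let $\mathcal Y=\mathcal G\cup\{\star\}$. For $F\in\mathcal G$, define
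$$c_F(x)=\begin{cases}\star&x\in F,\\ F&x\notin F.\end{cases}$$
Set $\mathcal C=\{c_F:F\in\mathcal F\}$ and $\mathcal H=\{c_F:F\in\mathcal G\}$.

These classes have DS dimension at most one. Indeed, distinct predictors can agree at a point only on the label $\star$. In a two-dimensional pseudo-cube, each pattern agrees with some other pattern in each coordinate. Every pattern would then be $(\star,\star)$, which is impossible.

A *rule* $R$ assigns a possibly random set $R(T)\in\mathcal G$, with $T\subseteq R(T)$, to every nonempty finite $T$ contained in a member of $\mathcal F$. A rule defines a consistent learner as follows. If a label $F\ne\star$ appears, return $c_F$, which is the target. Otherwise, return $c_{R(T)}$, where $T$ is the set of observed instances.

**Theorem 5.1 (Every Compression Size Occurs at the Threshold).** *Let $k$ be a nondecreasing integer function with $2\le k(n)\le n$ for all $n\ge2$. There is a proper multiclass instance with countable $\mathcal X,\mathcal Y,\mathcal C$ such that:*

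1. *A deterministic consistent proper learner, given $m\ge1$ examples, has risk above $\epsilon$ with probability at most $(m+1)e^{-\epsilon m}$. In particular, $\mathcal M^{\mathrm{RE}}(\epsilon,\delta)\le(1+o(1))\epsilon^{-1}\ln(1/\epsilon)$ for each fixed $\delta$.*
2. *$\mathrm{Comp}(n)=k(n)$ for all $n\ge2$.*

*Proof.* The domain is the disjoint union of *blocks* $[N]\times\mathbb Z$ for $N\ge2$. Column $j$ of a block is $\{j\}\times\mathbb Z$. The family $\mathcal F=\mathcal G$ has two kinds of sets in block $N$:

- the set $E_{N,j}$, which is the block with column $j$ removed, for each $j\in[N]$;
- the graph $\Gamma_{N,p}=\{(j,p(j)):j\in[N]\}$, for each polynomial $p$ with integer coefficients and degree less than $k(N)$.

Distinct polynomials have distinct graphs, because $k(N)\le N$.

*Learning.* If $T$ lies in block $N$ and misses a column, let $R(T)=E_{N,j}$ for the first missing column $j$. Otherwise, the only member of $\mathcal F$ containing $T$ is a graph equal to $T$, and we let $R(T)=T$.

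Fix a target in block $N$. The learner returns either the target or one of the predictors $c_{E_{N,j}}$ with $j\le\min\{N,m+1\}$. Its output is always consistent with the sample. A fixed predictor with risk above $\epsilon$ is consistent with probability at most $e^{-\epsilon m}$. The failure probability is therefore at most
$$\min\{N,m+1\}\,e^{-\epsilon m}.\tag{2}$$
For any $\gamma>0$ and $m=\lceil(1+\gamma)\epsilon^{-1}\ln(1/\epsilon)\rceil$, this is at most $(m+1)\epsilon^{1+\gamma}$, which tends to zero with $\epsilon$.

*Upper bound on compression.* Let $S$ be realizable with $1\le|S|\le n$. There are three cases.

- If some label is not $\star$, keep that example. It names the target.
- If all labels are $\star$ and a column is missing, keep one example from a column whose cyclic successor $j$ is missing. It names $E_{N,j}$.
- Otherwise, $S$ is a graph labeled by stars, in a block $N\le n$. Keep $k(N)\le k(n)$ of its examples, and recover the polynomial by interpolation.

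The message identifies its case, since $k(N)\ge2$.

*Lower bound on compression.* Fix $n$, write $k=k(n)$, and let $B$ be a large integer. Consider the $B^k$ samples $\Gamma_{n,p}\times\{\star\}$ for which all $k$ coefficients of $p$ lie in $[B]$. Each is consistent with exactly one concept, and these concepts are distinct. The samples therefore need distinct messages.

Together they contain $O(B)$ different examples, where the constant depends only on $n$. So they have only $O(B^{k-1})$ messages of size less than $k$. For large $B$, these are too few. $\square$

The last count is unchanged if the scheme receives, for free, any number of bits bounded by a function of $n$.

*Remark 5.2 (Approximate compression).* Take $k(n)=n$ and $\epsilon<1/2$. On a sample of size less than $1/\epsilon$, empirical error at most $\epsilon$ means consistency. Hence even $\epsilon$-approximate proper compression needs size at least $\lceil1/\epsilon\rceil-1$. The usual agnostic guarantee for a scheme of size $s$ needs on the order of $s/\epsilon^2$ examples or more. For this class, it thus cannot improve the exponent in the $1/\epsilon^3$ bound of Hanneke et al. This limits the compression method; it is not a lower bound on agnostic sample complexity.

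*Remark 5.3 (Exponential dependence on the learner).* Consider a proper multiclass instance on a countable domain with $\mathcal M^{\mathrm{RE}}(\epsilon,\delta)\le\lceil(C+\ln(1/\delta))/\epsilon\rceil$ for all $\epsilon,\delta$, where $C\ge1$. Lemma 4.2 with $\delta=1/2$ bounds the size of hollow sets by $e^{O(C)}$. Lemma 4.3 then gives $\mathrm{Comp}(n)\le e^{O(C)}\ln(2n)$.

The exponential is necessary. By (2), the single block $N=\lfloor e^C\rfloor$ with $k(N)=N$ has this sample complexity, and it has $\mathrm{Comp}(N)=N$.

## 6. Lower Bounds at the Optimal Rate

The order $\log(1/\delta)/\epsilon$ is the best possible for any class containing two concepts that agree at one point and differ at another. We attain it through the leave-one-out argument of Haussler et al. (1994).

**Lemma 6.1.** *Suppose that a rule satisfies*
$$\sum_{x\in T}\mathbb P\big[x\notin R(T\setminus\{x\})\big]\le1\tag{3}$$
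*for every finite $T$ that is contained in a member of $\mathcal F$ and has $|T|\ge2$. Then its learner has expected risk at most $1/(m+1)$ for every $m\ge1$. Moreover, $O(\log(2/\delta)/\epsilon)$ examples suffice for PAC learning with outputs in $\mathcal H$, deterministically if $R$ is deterministic.*

*Proof.* Fix $m+1$ examples labeled by a concept, and predict each from the other $m$. If some label is not $\star$, an error is possible only when the held-out example is the unique one with such a label. If all labels are $\star$, an error is possible only at an instance that occurs once, and (3) applies. In both cases the expected number of errors is at most one. Exchangeability gives the first claim.

By Markov's inequality, $\lceil8/\epsilon\rceil$ examples give risk at most $\epsilon/4$ with probability at least $1/2$. Make $t=\lceil\log_2(2/\delta)\rceil$ independent runs, and return the output that does best on $O(\log(2t/\delta)/\epsilon)$ fresh examples. By multiplicative Chernoff bounds, with probability at least $1-\delta$ some output has empirical error at most $\epsilon/2$, while every output with risk above $\epsilon$ has empirical error above $\epsilon/2$. $\square$

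### 6.1. Larger Hypothesis Classes

**Theorem 6.2.** *There is a multiclass instance with countable $\mathcal X,\mathcal Y,\mathcal H$ and $\mathcal C\subsetneq\mathcal H$ that has a deterministic rule satisfying (3), and has $\mathrm{Comp}(n)\ge n/2$ for all $n\ge1$.*

*Proof.* Use the blocks $[N]\times\mathbb Z$ for $N\ge1$. Let $\mathcal F$ consist of the *transversals*, which are the subsets of a block with exactly one point in each column. Let $\mathcal G$ consist of the sets $E_{N,j}$ and of the following sets: choose $J\subseteq[N]$ with $|J|\ge N/2$, take one point from each column in $J$, and take all the other columns in full. Then $\mathcal F\subsetneq\mathcal G$.

For $i<N/2$, every $i$-subset of $[N]$ has $N-i\ge i+1$ supersets of size $i+1$, and each of these has $i+1$ subsets of size $i$. By Hall's theorem, we can choose $\phi(J)\in[N]\setminus J$ for all $|J|<N/2$ so that $J\mapsto J\cup\{\phi(J)\}$ is injective.

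Let $T$ be part of a transversal, and let $J$ be its set of columns. If $|J|<N/2$, put $R(T)=E_{N,\phi(J)}$. Otherwise, let $R(T)$ be $T$ together with all columns outside $J$.

A point $x\in T$ in column $j$ lies outside $R(T\setminus\{x\})$ only if $|J|-1<N/2$ and $\phi(J\setminus\{j\})=j$. By injectivity, at most one $j$ qualifies. This proves (3).

Now consider the $B^n$ transversals of block $n$ with values in $[B]$, labeled by stars. Each member of $\mathcal G$ contains at most $B^{\lfloor n/2\rfloor}$ of them. They have at most $(nB+3)^s$ messages of size at most $s$. A scheme of size $s$ therefore satisfies
$$(nB+3)^sB^{\lfloor n/2\rfloor}\ge B^n$$
for every $B$, which forces $s\ge\lceil n/2\rceil$. $\square$

### 6.2. Larger Domains

**Theorem 6.3.** *On every domain of cardinality at least $\aleph_\omega$, there is:*

1. *a proper multiclass instance with a deterministic rule satisfying (3) and $\mathrm{Comp}(n)\ge\lfloor\sqrt n\rfloor$ for all $n\ge1$;*
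2. *a proper multiclass instance with a randomized rule satisfying (3) and $\mathrm{Comp}(n)=n$ for all $n\ge1$.*

A rule that returns only a finite envelope makes up to $\ell$ leave-one-out errors. Our sets also cover most of the points outside their envelope, which reduces this number to one. They still leave enough points uncovered to defeat compression.

*Proof.* In both constructions, block $\ell\ge1$ is $\omega_{\ell-1}\times\Lambda$, where $\Lambda$ is a finite set depending on $\ell$ and $\omega_i$ is the initial ordinal of cardinality $\aleph_i$. The disjoint union of the blocks has cardinality $\aleph_\omega$, so we may regard it as a subset of the domain. The *fiber* over $\alpha$ is $\{\alpha\}\times\Lambda$.

Each member of $\mathcal F=\mathcal G$ will lie in one block and have a finite parameter $W\subseteq\omega_{\ell-1}$. It contains the fibers over $W$, and every finite $W$ is allowed. If a set has several descriptions, fix one for use in the lower bounds. We record two facts.

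*Envelopes.* Apply Lemma 3.3 to $\omega_{\ell-1}$. For a finite subset $T$ of the block, let $\pi T$ be its set of first coordinates, and let $W_T=\Phi(b(\pi T))$. Properties 2 and 3 of that lemma give
$$\alpha\notin W_T\quad\Longrightarrow\quad\alpha\notin\pi T\ \text{ and }\ \alpha\text{ occurs in }b(\pi T\cup\{\alpha\}).\tag{4}$$

*Free ordinals.* Fix a reconstruction map $\rho$ and a block $\ell$. There are distinct $\alpha_1,\dots,\alpha_\ell\in\omega_{\ell-1}$ with the following property.

> **(F)** Let $w$ be a message of size less than $\ell$ from the star-labeled fibers over $\{\alpha_j:j\ne i\}$. If $\rho(w)$ corresponds to a set in block $\ell$ with parameter $W$, then $\alpha_i\notin W$.

Indeed, each choice of $\alpha_{-i}$ allows only finitely many messages. So (F) and distinctness exclude only finitely many values of $\alpha_i$. Apply Lemma 3.4 with $A_i=\omega_{i-1}$. Its hypothesis holds because $|\prod_{j<i}A_j|<\aleph_{i-1}$, and fewer than $\aleph_{i-1}$ finite sets cannot cover $\omega_{i-1}$.

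**Part 1.** Take $\Lambda=\mathbb Z_\ell$. For every finite $W$ and every $g:\omega_{\ell-1}\to\mathbb Z_\ell$, include the set
$$F_{W,g}=\{(\alpha,j):\alpha\in W\text{ or }j\ne g(\alpha)\}.$$

The rule uses the folklore modular sum strategy from hat guessing. Let $\sigma(T)=\sum_{(\alpha,j)\in T}j \bmod \ell$. For $\alpha\notin W_T$, let $q_T(\alpha)\in[\ell]$ be the position of $\alpha$ in $b(\pi T\cup\{\alpha\})$, which exists by (4). Put $R(T)=F_{W_T,g}$, where $g=0$ on $W_T$ and
$$g(\alpha)=q_T(\alpha)-\sigma(T)\bmod\ell\qquad(\alpha\notin W_T).$$

Suppose that $x=(\alpha,j)\in T$ lies outside $R(T\setminus\{x\})$. By (4), $x$ is the only point of $T$ over $\alpha$, and $\alpha$ has some position $q$ in $b(\pi T)$. Moreover, $j\equiv q-\sigma(T\setminus\{x\})$, so $q\equiv\sigma(T)\pmod\ell$. Thus $T$ determines $q$, then $\alpha$, and then $x$. This proves (3).

For the lower bound, label the fibers over $\alpha_1,\dots,\alpha_\ell$ by stars. This sample is realizable and has $\ell^2$ examples. A message of size less than $\ell$ avoids the fiber over some $\alpha_i$. If the reconstructed set lies in another block, it misses the whole sample. Otherwise it is some $F_{W,g}$, and by (F) it misses $(\alpha_i,g(\alpha_i))$. Hence $\mathrm{Comp}(\ell^2)\ge\ell$, and monotonicity gives the claim.

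**Part 2.** Put $K=(\ell+2)^\ell$. For $i=1,\dots,\ell$, define recursively
$$s_i=K\prod_{j<i}|\Lambda_j|,\qquad\Lambda_i=\{\lambda\subseteq[\ell s_i]:|\lambda|=s_i\}.$$
Take $\Lambda=\{(i,\lambda):i\in[\ell],\ \lambda\in\Lambda_i\}$. For every finite $W$ and every $v\in\prod_i[\ell s_i]$, include the set
$$F_{W,v}=\{(\alpha,i,\lambda):\alpha\in W\text{ or }v_i\notin\lambda\}.$$

Let $R(T)=F_{W_T,v}$, with $v$ uniformly random. By (4), at most $\ell$ points $x\in T$ have their first coordinate outside $W_{T\setminus\{x\}}$. Each of them is missed with probability $1/\ell$, and no other point is missed. This proves (3).

For the lower bound, consider the points $x_i=(\alpha_i,i,\lambda_i)$, with $\lambda_i\in\Lambda_i$ still to be chosen. Given $\lambda_{-i}$, there are at most $K$ messages of size less than $\ell$ from $\{(x_j,\star):j\ne i\}$. Let $I_i(\lambda_{-i})$ collect the coordinates $v_i$ of the sets in block $\ell$ that these messages reconstruct. Define
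$$G_i(\lambda_{-i})=\{\lambda\in\Lambda_i:\lambda\supseteq I_i(\lambda_{-i})\}.$$
A union of at most $\prod_{j<i}|\Lambda_j|$ sets $I_i(\cdot)$ has at most $s_i$ elements, so some member of $\Lambda_i$ contains it. Lemma 3.4 therefore gives $\lambda_1,\dots,\lambda_\ell$ with $I_i(\lambda_{-i})\subseteq\lambda_i$ for all $i$.

The sample $\{(x_i,\star):i\in[\ell]\}$ is realizable. A message of size less than $\ell$ omits some $x_i$. A reconstructed set in another block misses $x_i$. A reconstructed set $F_{W,v}$ in block $\ell$ has $\alpha_i\notin W$ by (F), and has $v_i\in\lambda_i$, so it also misses $x_i$. Hence $\mathrm{Comp}(\ell)=\ell$. $\square$

Lemma 6.1 and Theorems 6.2 and 6.3 prove Theorem 1.2. Combining Lemma 6.1 and Theorem 6.3 with Theorem 4.1 gives the following characterization.

**Corollary 6.4.** *For a nonempty set $\mathcal X$, with learning required under discrete distributions, the following are equivalent.*

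1. *$|\mathcal X|<\aleph_\omega$.*
2. *Every multiclass class on $\mathcal X$ with deterministic proper learners using $O(\log(2/\delta)/\epsilon)$ examples has proper compression size $O(\log n)$.*
3. *Every multiclass class on $\mathcal X$ with possibly randomized proper learners using $O(\log(2/\delta)/\epsilon)$ examples has proper compression size $o(n)$.*

If ZFC is consistent, then it is consistent both with $2^{\aleph_0}=\aleph_1$ and with $2^{\aleph_0}>\aleph_\omega$ (see Jech, 2003). For $\mathcal X=\mathbb R$, statements 2 and 3 are therefore independent of ZFC.

## 7. Conclusion

On countable domains, proper multiclass learning guarantees logarithmic proper compression when its sample complexity is below $\epsilon^{-1}\ln(1/\epsilon)$ by a constant factor. At that rate, it guarantees no compression at all. With a larger hypothesis class or a sufficiently large domain, even optimal learners do not yield the schemes of size $O(n^{1/3}/\log n)$ that Hanneke et al. (2025) asked about. Their reduction applies to all of our examples, so it reaches instances that no such scheme can.

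We do not determine whether the factor $\log n$ in Theorem 4.1 is necessary, or whether $\sqrt n$ in the first part of Theorem 6.3 can be made linear.
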